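\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Snowflaked Product Manifolds: Optimal Latent Graph Representation via Any Non-Euclidean Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent graph inference places the nodes of an unknown graph in a trainable geometry and reads edges off the distances. Two competing geometries are products of curved manifolds and neural snowflakes, which transform the Euclidean distance. Neither can represent all $n$-node graphs with bounded distortion in $o(n)$ dimensions. We prove that their combination can, and that it does so optimally. For every integer $t\ge1$, every weighted graph embeds with distortion $2t-1+\eps$ into a power of the distance on a product of $\tilde O(n^{1/t})$ hyperbolic planes. Up to a term logarithmic in the aspect ratio, the hyperbolic plane can be replaced by \emph{any} metric space that is not Euclidean, even a circle. The power used is $\tilde O(n^{1/(2t)})$. For compact manifolds, hyperbolic spaces and finite-dimensional normed spaces, both the number of factors and the power are optimal up to logarithmic factors when $t=1,2,3,5$, and for every $t$ under Erd\H{o}s' girth conjecture. Unconditionally, $k$ hyperbolic factors and a power at most $n$ give worst-case distortion $\Theta(\log n/\log k)$ for $\operatorname{polylog} n\le k\le n$. We also obtain isometric embeddings with power $O(\sqrt n\log n)$, where Euclidean space needs order $n$, and $(1+\eps)$-embeddings of minor-free and doubling graphs in polylogarithmic dimension.
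\end{abstract}

\section{Introduction}

When a graph neural network is not given a graph, it can learn one by encoding its nodes in a latent space and connecting those that lie close together \cite{kazi}. The geometry of that space then limits which graphs can be learned. One line of work chooses a product of spheres, hyperbolic spaces and Euclidean spaces \cite{gu,product}. S\'aez de Oc\'ariz Borde and Kratsios \cite{snow} proposed instead to keep $\R^k$ and learn a transform of its distance, called a \emph{neural snowflake}. They proved that every weighted graph embeds isometrically in such a geometry, while some graphs embed isometrically in no complete Riemannian manifold. Their embedding can, however, use about as many dimensions as the graph has nodes, and a latent space is useful only if it is much smaller than the data. This raises the question we answer here: \emph{which trainable geometries represent every graph accurately in few dimensions, and how few can be enough?}

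\textbf{Contributions.} We show that the two proposals succeed exactly when they are used together. Take any factor $M$ that is not Euclidean, form a product of copies of $M$, and raise its distance to a power. This closed-form geometry represents every $n$-node graph of polynomial aspect ratio with distortion $3+\eps$ using $\tilde O(n^{1/2})$ factors, with distortion $5+\eps$ using $\tilde O(n^{1/3})$ factors, and so on (Theorem~\ref{t:main}). For hyperbolic and normed factors the aspect ratio can be arbitrary. Without the power, products of model spaces incur distortion $\Omega(\log n)$ in every dimension. Without the non-Euclidean factor, every fixed distortion costs $\Omega(n)$ dimensions. We prove matching lower bounds on both the number of factors and the power (Theorem~\ref{t:lower}). The same method reduces the power needed for isometric embedding almost quadratically (Theorem~\ref{t:iso}), and gives nearly isometric embeddings of structured graphs in polylogarithmic dimension (Theorem~\ref{t:cover}).

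\section{Background}

\textbf{Related Work.} Every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$ \cite{bourgain}, and expanders show that this is sharp \cite{llr}. The low-dimensional guarantees for neural snowflakes \cite{snow} and their successors \cite{spacetime} have distortion polylogarithmic in the doubling constant, which can be of order $n$. Other work uses spaces of probability measures \cite{kdd} or general Riemannian manifolds \cite{liu} as targets. Here the factor is fixed once and for all.

The trade-off between distortion $2t-1$ and size $n^{1/t}$ per node is the benchmark for compressing a metric. It is attained by Matou\v{s}ek's embedding into $\ell_\infty^k$ \cite{mat96} and by the distance oracles of Thorup and Zwick \cite{tz}, and counting subgraphs of graphs of high girth gives the corresponding lower bounds \cite{mat96,matbook,tz}. We use Thorup and Zwick's landmarks and Matou\v{s}ek's hard instances. For monotone transforms of the Euclidean distance, preserving the exact order of distances requires linear dimension \cite{bl05}, and counting gives distortion $\Omega(\log n/(\log k+\log\log n))$ in dimension $k$ \cite{alon}.

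Two works are closest to our method. David, Karthik and Laekhanukit \cite{dkl} realize the complete bipartite graph as a threshold graph in $O(\log n)$ dimensions of $\ell_r$ for $r>2$, although $\ell_2$ needs linear dimension. Our Proposition~\ref{p:scores} can be viewed as extending this phenomenon from one graph to all matrices of small factorization norm, with an arbitrary non-Euclidean factor. Muravya, Bespalov and Vozianova \cite{mbv} combine landmarks with a correction of small factorization norm to approximate squared distances by an indefinite quadratic form. They obtain distortion $3+\eps$ in dimension $O_\eps(\Delta^2\sqrt n\log n)$, where $\Delta$ is the aspect ratio. Their target is not a quasi-metric space, and their bound concerns $t=2$. Our results cover every $t$, with logarithmic or no dependence on $\Delta$.

\textbf{Graphs.} Throughout, $\G$ is a connected graph with positive edge weights on a set $V$ of $n\ge4$ nodes, and $d$ is its shortest path distance. Every finite metric arises in this way. The \emph{aspect ratio} $\Delta$ is the largest distance divided by the smallest non-zero one. Logarithms are natural unless a base is shown. We write $c,C$ for positive absolute constants and $c_M,C_M$ for positive constants depending only on the factor $M$; they may change between occurrences. The notation $\tilde O$ hides powers of $\log n$, with $M$ and $\eps$ fixed.

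\textbf{Quasi-Metrics and Neural Snowflakes.} If $\rho$ is a metric and $p\ge1$, then $\rho^p$ satisfies the triangle inequality up to the factor $2^{p-1}$. Following \cite{snow}, we call this quasi-metric a snowflake of $\rho$. A neural snowflake is a distance $g(\|x-y\|)^p$ on $\R^k$, where $g$ is computed by a network with non-negative weights and concave activations. We use only that $g:[0,\infty)\to[0,\infty)$ is concave and non-decreasing, with $g(0)=0$.

\textbf{Factorization Norm.} For a real matrix $A$, let $\gamma_2(A)$ be the least value of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over Euclidean vectors with $A(x,y)=\langle a_x,b_y\rangle$. In the language of attention, it measures the length of the queries and keys needed to produce the scores $A$.

\section{Adaptive Geometries via Snowflaked Products}

Let $(M,\rho)$ be a metric space, called the \emph{factor}. For $w\in(0,\infty)^k$, equip $M^k$ with the metric
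\[
\rho_w(z,z')=\Big(\sum_{i=1}^k w_i\,\rho(z_i,z_i')^2\Big)^{1/2}.
\]
If $M$ is a Riemannian manifold, this is the geodesic distance of a product manifold, and training $w_i$ amounts to training the curvature or radius of the $i$th factor. The \emph{snowflaked product} is $(M^k,\rho_w^p)$. It has one more trainable parameter, the power $p$.

\begin{definition}[Representation]
A \emph{$(k,p,D)$-representation of $\G$ over $M$} consists of a map $\phi:V\to M^{k'}$ with $k'\le k$, weights $w$, and a power $p'\in[1,p]$, such that
\[
d(x,y)\le\rho_w(\phi(x),\phi(y))^{p'}\le D\,d(x,y)\qquad\text{for all }x,y\in V.
\]
\end{definition}

When the nodes are distinct feature vectors, a ReLU MLP can interpolate the coordinates of any such $\phi$ \cite[Lemma 20]{kdd}. We therefore state our results for $\phi$ itself.

\begin{definition}[Non-Euclidean and Multiscale Factors]
The factor $M$ is \emph{non-Euclidean} if some finite subset of it embeds isometrically in no Euclidean space. It is \emph{multiscale} if it is a non-Euclidean normed space or contains an isometric copy of the hyperbolic plane $\HH^2$.
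\end{definition}

A normed space is non-Euclidean unless its norm comes from an inner product. A complete connected Riemannian manifold is non-Euclidean unless it is isometric to some $\R^m$ (cf.\ \cite{feragen}). Indeed, an isometry into Hilbert space sends complete geodesics to lines, so its image is an affine subspace.

\begin{example}[Heterophily on a Circle]
Label four equally spaced points on a circle of length $4$ by $0,1,2,3$. Send each node on one side of a complete bipartite graph to a random point of $\{0,2\}$, and each node on the other side to a random point of $\{1,3\}$. The mean squared distance is $2$ within a side and $1$ across. No two distributions on a Euclidean space behave in this way.
\end{example}

Any failure to be Euclidean, however slight, can be amplified to produce arbitrary symmetric scores.

\begin{proposition}[Non-Euclidean Products Implement Attention Scores]\label{p:scores}
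Let $M$ be non-Euclidean, let $L$ be a symmetric $V\times V$ matrix with $\gamma_2(L)\le\gamma$, and let $0<\eps\le\gamma$. There are $k\le C_M(\gamma/\eps)^2\log n$, a map $\phi:V\to M^k$, weights $w$ and a number $\kappa$ such that
\[
\big|\kappa-\rho_w(\phi(x),\phi(y))^2-L(x,y)\big|\le\eps\qquad\text{for all }x\ne y.
\]
\end{proposition}

The shift $\kappa$ does not affect an edge sampler whose logits are negative squared distances. It does make the embedded nodes almost equidistant. The role of the power $p$ is to turn the small remaining differences into the distances of the graph.

\section{Representation Guarantees}

We first explain why neither ingredient suffices alone. We then state our embedding theorems and show that they are optimal. All proofs are in Appendix~\ref{s:proofs}.

\subsection{Universal Graph Embedding in Few Dimensions}

\subsubsection{It Is Impossible With Either Ingredient Alone}

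\begin{proposition}[Two Barriers]\label{p:barrier}\
\begin{itemize}
\item[(i)] For all large $n$ there is an unweighted $n$-node graph with the following property. Any embedding of it into the $p$th power of the distance on a product of spheres, hyperbolic spaces and Euclidean spaces, of any dimensions and curvatures, has distortion at least $c\,10^{-p/2}\log n$.
\item[(ii)] For every $D\ge1$ there is an $N$ such that, for every $m\ge2$, some unweighted graph with $n=Nm$ nodes needs $k\ge m-1$ in order to embed with distortion $D$ into any neural snowflake on $\R^k$.
\end{itemize}
\end{proposition}

Part (i) is the standard expander obstruction \cite{llr,gromov}, and part (ii) applies that obstruction to a blown-up expander. We include them to show what the next theorem overcomes.

\subsubsection{It Is Possible With Both}

\begin{theorem}[Universal Embedding in Few Dimensions]\label{t:main}
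Let $M$ be non-Euclidean, let $t\ge1$ be an integer, let $0<\eps<1$, and put $\Lambda=\log(n/\eps)$. Every weighted graph with $n$ nodes has a $(k,p,2t-1+\eps)$-representation over $M$ with
\[
p\le C_M\,\Lambda^C\,n^{1/(2t)},\qquad
k\le C_M\,\eps^{-2}\Lambda^C\big(n^{1/t}+n^{1/(2t)}\log\Delta\big).
\]
If $M$ is multiscale, the term containing $\Delta$ can be omitted.
\end{theorem}

The proof applies the mechanism of Proposition~\ref{p:scores} to the \emph{logarithm} of the distance. We show that, after the logarithm of an ultrametric is subtracted, $\log d$ is within an additive error $\log(2t-1)$ of a matrix of factorization norm $\tilde O(n^{1/(2t)})$. We then realize the ultrametric and this correction together, one range of scales at a time.

\textbf{Comparison: Euclidean Factors.} Theorem~\ref{t:main} and Proposition~\ref{p:barrier}(ii) give a dichotomy. Let $M$ be a complete connected Riemannian manifold. Snowflaked products of $o(n)$ copies of $M$ represent all unweighted $n$-node graphs with bounded distortion \emph{if and only if} $M$ is not a Euclidean space. This distinction cannot be seen up to bi-Lipschitz equivalence, since every product of $k$ circles embeds in $\R^{2k}$ with distortion $\pi/2$.

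\textbf{Comparison: Earlier Embedding Guarantees.} Unlike the low-dimensional guarantees of \cite{snow,spacetime}, the distortion in Theorem~\ref{t:main} does not grow with the graph. Up to logarithmic factors, the dimension is that of Matou\v{s}ek's embedding into $\ell_\infty^k$ \cite{mat96}. It is attained here by a power of a smooth Riemannian distance.

\subsection{Isometric and Nearly Isometric Guarantees}

\begin{theorem}[Isometric Embedding With a Small Power]\label{t:iso}
Let $M$ be non-Euclidean. Every weighted graph with $n$ nodes has a $\big(\binom n2,\,C_M\sqrt n\log n,\,1\big)$-representation over $M$.
\end{theorem}

The universality theorem of \cite{snow} uses a power of order $n$. For powers of the Euclidean distance, complete bipartite graphs show that this order is necessary in every dimension \cite{dm}.

\begin{theorem}[Nearly Isometric Embedding of Structured Graphs]\label{t:cover}
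Let $M$ be non-Euclidean, and fix $0<\eps<1$ and an integer $h\ge1$. There is a number $a=a(\eps,h)$ such that every weighted $n$-node graph which has no $K_h$ minor, or has doubling dimension at most $h$, has a $(k,p,1+\eps)$-representation over $M$ with
\[
p\le C_M(\log n)^a,\qquad k\le C_M(\log n)^a(1+\log\Delta).
\]
If $M$ is multiscale, the factor $1+\log\Delta$ can be omitted.
\end{theorem}

\subsection{The Guarantees Are Optimal}

Let $\delta_t(n)$ be the largest average degree of a graph with $\lfloor n/2\rfloor$ nodes and no cycle of length at most $2t+1$. It is known that $\delta_t(n)\ge c\,n^{1/(2t)}$ for all $t$, and that $\delta_t(n)=\Theta(n^{1/t})$ for $t=1,2,3,5$ \cite[Section 15.3]{matbook}. Erd\H{o}s' girth conjecture asserts the latter for every fixed $t$.

\begin{theorem}[Lower Bounds on Dimension and Power]\label{t:lower}
Let $M$ be a closed connected Riemannian manifold, a hyperbolic space, or a finite-dimensional normed space. Suppose that every $n$-point metric with non-zero distances in $\{1,\dots,2t+1\}$ has a $(k,p,2t)$-representation over $M$. Then
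\[
k\ge\frac{c_M\,\delta_t(n)}{\log(npt)}\qquad\text{and}\qquad p\ge\frac{c_M\sqrt{\delta_t(n)}}{t^3(\log n)^{3/2}}.
\]
\end{theorem}

Thus the exponents $1/t$ and $1/(2t)$ in Theorem~\ref{t:main} are sharp whenever the girth conjecture holds for $t$. The bound on $p$ holds for any number of factors. Taking $t=1$ therefore shows that the power in Theorem~\ref{t:iso} is optimal up to logarithmic factors.

\begin{corollary}[The Dimension--Distortion Law]\label{c:law}
Let $M$ be a hyperbolic space of dimension at least two, or a finite-dimensional non-Euclidean normed space. For large $n$ and $(\log n)^C\le k\le n$, the least $D$ for which all weighted $n$-node graphs have $(k,n,D)$-representations over $M$ is
\[
\Theta(\log n/\log k).
\]
The same holds for every closed connected Riemannian manifold of positive dimension, for graphs with $\Delta\le n$.
\end{corollary}

\begin{table}[h]
\centering\small
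\caption{Worst-case guarantees. In the last three rows the factor can be taken to be $\HH^2$.}
\begin{tabular}{lllll}
\toprule
Geometry & Distortion & Dimension & Power & Result\\
\midrule
Product of model spaces & $\Omega(\log n)$ & any & $O(1)$ & Prop.~\ref{p:barrier}(i)\\
Neural snowflake & any fixed $D$ & $\Omega_D(n)$ & any & Prop.~\ref{p:barrier}(ii)\\
\midrule
Snowflaked product & $2t-1+\eps$ & $\tilde O(n^{1/t})$ & $\tilde O(n^{1/(2t)})$ & Thm.~\ref{t:main}\\
Snowflaked product & $1$ & $O(n^2)$ & $O(\sqrt n\log n)$ & Thm.~\ref{t:iso}\\
Same, minor-free or doubling graphs & $1+\eps$ & $\tilde O(1)$ & $\tilde O(1)$ & Thm.~\ref{t:cover}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A product of non-Euclidean factors, followed by one trainable power, compresses graph distances as well as the best known distance oracles, up to logarithmic factors. Both ingredients are needed. For graphs of polynomial aspect ratio, the choice among circles, spheres and hyperbolic spaces affects the worst-case distortion by at most a constant factor. What matters for expressivity is that the factor is not Euclidean.

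These are representation results, and we make no claim that gradient descent finds the embeddings. The logarithmic factors have not been optimized. The large power weakens the triangle inequality of the ambient space, and Theorem~\ref{t:lower} shows that this cost cannot be avoided within the model.

\appendix

\section{Additional Background}

\subsection{The Factorization Norm}

Write $A\circ B$ for the entrywise product. We use four standard facts about matrices with at most $n$ rows and $n$ columns; see \cite{ls} for background.

\begin{itemize}
\item[(F1)] The function $\gamma_2$ is a norm. It is invariant under transposition and does not increase when rows or columns are deleted, repeated or set to zero. It satisfies $\gamma_2(A\circ B)\le\gamma_2(A)\gamma_2(B)$ and $\gamma_2(A)\le\sqrt n\max|A(x,y)|$. Every matrix $\ind{\alpha(x)=\beta(y)}$ has $\gamma_2\le1$.

\item[(F2)] Call a matrix $\ind{\alpha(x)<\beta(y)}$ a \emph{comparison}. Any $[0,1]$-valued entrywise function of $O(1)$ comparisons has $\gamma_2\le(\log n)^{O(1)}$.

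To see this, replace the values of $\alpha$ and $\beta$ by their joint ranks, written with $h=\lceil\log_2 2n\rceil$ bits. Splitting according to the first differing bit writes the comparison as a sum of $h$ matrices with $\gamma_2\le1$. Now expand the function into products of comparisons and their complements.

\item[(F3)] Suppose that the rows are partitioned into sets $X_v$, that the rows in $X_v$ vanish outside a set $Y_v$ of columns, and that each column lies in at most $b$ of the sets $Y_v$. Then $\gamma_2(A)\le\sqrt b\,\max_v\gamma_2(A|_{X_v\times Y_v})$. This follows by factorizing the blocks in mutually orthogonal spaces.

\item[(F4)] \emph{Grothendieck's inequality.} If $\gamma_2(A)\le1/2$, there are random vectors $a,b$ with entries $\pm1$ such that $A(x,y)=\E[a_xb_y]$.
\end{itemize}

\subsection{Metric Spaces}

Let $u(x,y)$ be the least $r$ for which $x$ and $y$ are joined by a chain in $V$ with steps of length at most $r$. This is an ultrametric, and $u\le d\le nu$. Any two of its balls are nested or disjoint, so $V$ can be ordered so that every ball is an interval. Consequently:

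\begin{itemize}
\item[(F5)] For any function $\alpha$, each of the matrices $\ind{u(x,y)\le\alpha(x)}$ and $\ind{u(x,y)<\alpha(x)}$ is a product of two comparisons.
\end{itemize}

\begin{definition}[Profile]
A \emph{$D$-profile} of $\G$ is a symmetric real $V\times V$ matrix $F$ such that
\[
d(x,y)\le u(x,y)\,e^{F(x,y)}\le D\,d(x,y)\qquad\text{for all }x\ne y.
\]
\end{definition}

We also use the following results.

\emph{Schoenberg's criterion} \cite{schoenberg}. A finite metric space $(\Omega,\rho)$ embeds isometrically in a Euclidean space if and only if $\sum_{z,z'}\xi_z\xi_{z'}\rho(z,z')^2\le0$ whenever $\sum_z\xi_z=0$.

\emph{Trees in the hyperbolic plane} \cite{sarkar}. For every $\zeta>0$, every finite weighted tree embeds with distortion at most $1+\zeta$ in a rescaled copy of $\HH^2$.

\emph{Tree covers.} A $(1+\eps)$-tree cover of $\G$ is a family of finite weighted trees $T\supseteq V$ with $d\le\min_Td_T\le(1+\eps)d$ on $V$. Graphs with no $K_h$ minor \cite[Theorem 1.8]{chang} and metrics of doubling dimension at most $h$ \cite{bfn} have such covers of a size depending only on $h$ and $\eps$.

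\emph{Sign patterns} \cite[Section 6.2]{matbook}. A list of $N$ real polynomials of degree at most $r$ in $l\ge2$ variables takes at most $(50Nr)^l$ sign patterns.

\section{Proofs}\label{s:proofs}

\subsection{Lemmata}

The first two lemmata turn a profile of small factorization norm into a representation. The next two construct such profiles.

\begin{lemma}[Perturbing an Equilateral Set]\label{l:gadget}
Let $(\Omega,\rho)$ be a finite non-Euclidean metric space. There are $c_0>0$ and $\eta\in(0,1]$ with the following property. For every finite set $X$ and every symmetric $X\times X$ matrix $R$ with $\gamma_2(R)\le\eta$, some random map $\psi:X\to\Omega$ satisfies
\[
\E\,\rho(\psi(x),\psi(y))^2=c_0\,(1+R(x,y))\qquad\text{for all }x\ne y.
\]
\end{lemma}

\begin{proof}
Define a bilinear form on $\R^\Omega$ by $B(\xi,\xi')=\sum_{z,z'}\xi_z\xi'_{z'}\rho(z,z')^2$. On vectors with zero sum, its quadratic form takes a positive value by Schoenberg's criterion. It takes a negative value on a difference of two point masses. Hence there are zero-sum vectors $\xi,\xi'$ with $B(\xi,\xi)=1$, $B(\xi',\xi')=-1$ and $B(\xi,\xi')=0$. Put $\alpha=\lambda(\xi+\xi')$ and $\beta=\lambda(\xi-\xi')$, so that
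\[
B(\alpha,\alpha)=B(\beta,\beta)=0,\qquad B(\alpha,\beta)=2\lambda^2.
\]
Let $\mu$ be the uniform distribution on $\Omega$, and put $c_0=B(\mu,\mu)$ and $\eta=2\lambda^2/c_0$. Choose $\lambda>0$ so small that $\eta\le1$ and all four vectors $\mu\pm\alpha\pm\beta$ are probability distributions.

By (F4), there are random sign vectors $a,b$ with $\E[a_xb_y]=R(x,y)/(2\eta)$. Multiplying both by one independent fair sign, we may assume $\E a=\E b=0$. Given $a$ and $b$, draw the points $\psi(x)$ independently, with laws $\mu_x=\mu+a_x\alpha+b_x\beta$. For $x\ne y$, the terms linear in $a$ or $b$ have mean zero, so
\[
\E\,\rho(\psi(x),\psi(y))^2=\E\,B(\mu_x,\mu_y)=c_0+2\lambda^2\,\E[a_xb_y+a_yb_x]=c_0(1+R(x,y)).\qedhere
\]
\end{proof}

A rescaling of $\rho$ is absorbed by the weights, so from now on we take $c_0=1$.

\begin{lemma}[From Profiles to Representations]\label{l:assemble}
For every non-Euclidean $M$ there is a constant $C'_M$ such that the following holds. Let $F$ be a $D$-profile of $\G$ with $\gamma_2(F)\le\gamma$, let $0<\eps<1$, and put $p=C'_M(\gamma+\log(n/\eps))$.
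\begin{itemize}
\item[(i)] $\G$ has a $(k,p,(1+\eps)D)$-representation over $M$ with $k\le C_M\eps^{-2}(p^2+p\log\Delta)\log n$.
\item[(ii)] If $M$ is multiscale, one can take $k\le C_M\eps^{-2}p^2\log n\,\log(p/\eps)$.
\item[(iii)] If $D=1$, then $\G$ has a $(\binom n2,p,1)$-representation over $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a finite non-Euclidean $\Omega\subseteq M$, with $\eta$ as in Lemma~\ref{l:gadget}. Put $q=2/p$, and take $C'_M$ so large that
\begin{equation}\label{e:q}
q\le1,\qquad q\gamma\le\eta/128,\qquad 2^{-1/q}\le\eta\eps/(200n^2).
\end{equation}

\textbf{Splitting the Scales.} Consider the ultrametric $U=u^q$. Rescale $d$, which does not change its profiles, so that the least non-zero value of $U$ is $4$. Then
\[
J:=\lceil\log_2\max U\rceil\le3+q\log_2\Delta.
\]
Let $Y=U\circ(e^{qF}-1)$, with the exponential taken entrywise. The diagonal of $Y$ is zero, and $d^q\le U+Y\le(Dd)^q$. By (F1) and the exponential series, $\gamma_2(e^{qF}-1)\le e^{q\gamma}-1\le2q\gamma$.

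Each matrix $P_s=\ind{U\le s}$ describes an equivalence relation, so $\gamma_2(P_s)\le1$. Since $U\circ P_a=\int_0^a(P_a-P_s)\,ds$, we get
\begin{equation}\label{e:local}
\gamma_2(Y\circ P_a)\le4aq\gamma\qquad\text{for all }a>0.
\end{equation}
Choose a representative in each class of the relation $U\le2^j$, and write $x_j$ for the representative of $x$. If $U(x,y)\le2^j$ then $x_j=y_j$, and otherwise $U(x_j,y_j)=U(x,y)$. For $0\le j\le J$ define
\[
Y_j(x,y)=\big[Y\circ(P_{2^{j+2}}-P_{2^{j+1}})\big](x_j,y_j).
\]
By \eqref{e:local}, $\gamma_2(Y_j)\le24q\gamma\,2^j$. Thus these symmetric matrices have the following properties:
\begin{equation}\label{e:props}
Y_j(x,y)=Y_j(x_j,y_j),\qquad Y_j(x,y)=0\text{ if }U(x,y)\le2^j,\qquad\gamma_2(Y_j)\le\eta\,2^{j-1}.
\end{equation}

\textbf{Realizing Each Scale.} Let $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $1\le j\le J$. Define a random map $\psi_j:V\to\Omega$ as follows. Draw $s$ uniformly from $I_j$, and let $X$ be the set of classes of the relation $U\le s$. By \eqref{e:props}, $Y_j/|I_j|$ defines a matrix on $X$ with $\gamma_2\le\eta$. Apply Lemma~\ref{l:gadget} to this matrix, and send each node to the image of its class. Then
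\[
|I_j|\,\E\,\rho(\psi_j(x),\psi_j(y))^2=\int_{I_j}\ind{s<U(x,y)}\Big(1+\frac{Y_j(x,y)}{|I_j|}\Big)ds=\big|I_j\cap(0,U(x,y))\big|+Y_j(x,y),
\]
where the last equality uses the second property in \eqref{e:props}. Put
\[
Z(x,y)=\sum_{j=0}^J|I_j|\,\rho(\psi_j(x),\psi_j(y))^2.
\]
Only the intervals meeting $(0,U(x,y))$ contribute, and their total length is at most $2U(x,y)$. Therefore
\begin{equation}\label{e:Z}
\E Z=K:=U+\sum_jY_j,\qquad 0\le Z\le2\operatorname{diam}(\Omega)^2\,U.
\end{equation}

\textbf{Sampling the Factors.} Fix $x\ne y$, and let $j$ be the index with $2^{j+1}<U(x,y)\le2^{j+2}$. Then $K(x,y)=(U+Y)(x_j,y_j)$. Hence
\[
d(x_j,y_j)\le K(x,y)^{1/q}\le D\,d(x_j,y_j),
\]
and in particular $K(x,y)\ge U(x,y)$. Both $u(x,x_j)$ and $u(y,y_j)$ are at most $2^{-1/q}u(x,y)$. Using $u\le d\le nu$ and \eqref{e:q}, we find
\[
|d(x_j,y_j)-d(x,y)|\le2n\,2^{-1/q}d(x,y)\le\eps\,d(x,y)/100.
\]
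Put $\theta=\eps q/100$. It now suffices to find $\phi$ and $w$ with
\begin{equation}\label{e:goal}
\big|\rho_w(\phi(x),\phi(y))^2-K(x,y)\big|\le2\theta K(x,y)\qquad\text{for all }x\ne y.
\end{equation}
Indeed, the ratio $\rho_w^p/d$ then lies in $[e^{-3\eps/50},De^{3\eps/50}]$, and rescaling $w$ gives distortion at most $(1+\eps)D$.

Draw $N=\lceil C_M\theta^{-2}\log n\rceil$ independent copies of $(\psi_0,\dots,\psi_J)$. Use all these maps as coordinates, giving each copy of $\psi_j$ the weight $|I_j|/N$. Then $\rho_w^2$ is the average of $N$ independent copies of $Z$. By \eqref{e:Z}, Hoeffding's inequality and a union bound, with positive probability it is within $\theta U\le\theta K$ of $K$ on every pair. This uses $N(J+1)$ factors and proves (i).

\textbf{Merging Distant Scales.} For (ii) we let distant scales share a factor, as in Assouad's embedding \cite{assouad}. Fix an integer $T\ge2$, one of the $N$ samples, and a residue class modulo $T$. Let $j_1>j_2>\cdots$ be the indices in this class, and put $\lambda_i=|I_{j_i}|^{1/2}$, so that $\sum_{l>i}\lambda_l=O(2^{-T/2})\lambda_i$. We construct a single map $\Psi$ from $V$ into a rescaled copy of $M$ with
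\begin{equation}\label{e:merge}
\operatorname{dist}(\Psi(x),\Psi(y))^2=\big(1+O_M(2^{-T/2})\big)\sum_i\lambda_i^2\,\rho(\psi_{j_i}(x),\psi_{j_i}(y))^2.
\end{equation}

If $M$ is normed, take $\Psi=\sum_i\lambda_i\psi_{j_i}$. Let $i$ be the first index with $\psi_{j_i}(x)\ne\psi_{j_i}(y)$; if there is none, both sides vanish. The non-zero distances in $\Omega$ are bounded above and below. So both the left side and the sum in \eqref{e:merge} equal the $i$th summand, up to a relative error $O_M(2^{-T/2})$.

If $M$ contains $\HH^2$, run the preceding steps with $\Omega$ equal to the four vertices of a star with three equal edges. This space is non-Euclidean, because its centre is a midpoint of every two leaves. It need not lie in $M$, since those steps only produced maps into $\Omega$. Build a finite tree by starting with the star $\lambda_1\Omega$ and attaching, at all four vertices of each star of generation $i$, the centre of a new star $\lambda_{i+1}\Omega$. To place $x$, go to the vertex $\psi_{j_1}(x)$ of the first star, then to the vertex $\psi_{j_2}(x)$ of the star attached there, and so on. The same first-index argument gives \eqref{e:merge} in this tree. Finally, embed the tree in a rescaled $\HH^2$ with distortion $1+2^{-T/2}$.

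For some $T=O_M(\log(1/\theta))$, the relative error in \eqref{e:merge} is at most $\theta/2$. Merging every residue class in every sample leaves at most $NT$ factors, and \eqref{e:goal} still holds. This proves (ii).

\textbf{The Isometric Case.} Let $D=1$, so that $U+Y=d^q$. Take $\Omega\subseteq M$ again, and replace the matrices $Y_j$ by
\[
Y_j(x,y)=Y(x_j,y_j)-Y(x_{j+1},y_{j+1}),\qquad0\le j\le J.
\]
Since $x_0=x$ and $x_{J+1}=y_{J+1}$, their sum is $Y$. The first two properties in \eqref{e:props} are immediate. For the third, \eqref{e:local} gives $\gamma_2(Y_j\circ P_{2^{j+2}})\le32q\gamma\,2^j$. If $U(x,y)>2^{j+2}$, then
\[
Y_j(x,y)=d(x_j,y_j)^q-d(x_{j+1},y_{j+1})^q.
\]
These two distances are at least $u(x,y)$ and differ by at most $2n\,2^{(j+1)/q}$. By the mean value theorem,
\[
|Y_j(x,y)|\le2qn\,2^{j+1}\Big(\frac{2^{j+1}}{U(x,y)}\Big)^{1/q-1}\le8n\,2^{-1/q}\,2^j.
\]
By (F1) and \eqref{e:q}, $\gamma_2(Y_j)\le(32q\gamma+8n^{3/2}2^{-1/q})2^j\le\eta2^{j-1}$.

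The derivation of \eqref{e:Z} used only \eqref{e:props}, so now $\E Z=d^q$. Thus $d^q$ lies in the convex cone in $\R^{\binom n2}$ generated by the finitely many vectors $\big(\rho(\psi(x),\psi(y))^2\big)_{\{x,y\}}$ with $\psi:V\to\Omega$. By Carath\'eodory's theorem, it is a positive combination of at most $\binom n2$ of them. This proves (iii).
\end{proof}

\begin{lemma}[Profiles of General Graphs]\label{l:landmark}
For every integer $1\le t\le\lceil\log_2n\rceil$, every weighted $n$-node graph has a $(2t-1)$-profile $F$ with $\gamma_2(F)\le n^{1/(2t)}(\log n)^C$.
\end{lemma}

\begin{proof}
\textbf{Landmarks.} This step is from \cite{tz}. Put $A_0=V$ and $A_t=\emptyset$. For $1\le i<t$, obtain $A_i$ by keeping each point of $A_{i-1}$ independently with probability $n^{-1/t}$. With the convention $d(y,\emptyset)=\infty$, let
\[
B_i(y)=\{v\in A_i:\ d(y,v)<d(y,A_{i+1})\},\qquad b=\lceil3n^{1/t}\log n\rceil.
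\]
For $i<t-1$, the event $|B_i(y)|\ge b$ forces the $b$ points of $A_i$ nearest to $y$ to be discarded, so it has probability at most $n^{-3}$. By Markov's inequality, $|A_{t-1}|\ge b$ has probability at most $1/3$. We may therefore fix sets with $|B_i(y)|\le b$ for all $i$ and $y$. When $A_i\ne\emptyset$, let $\pi_i(x)$ be a point of $A_i$ nearest to $x$. In the sums below, $i$ ranges over these indices.

\textbf{One Test at Each Scale.} The query algorithm of \cite{tz} makes up to $t$ successive tests, and multiplying their factorization norms would lose all the savings. We arrange that, at a given scale, the two nodes' levels determine which test to make. For $r\ge0$, define the level
\[
\ell_r(x)=\max\{0\le i<t:\ d(x,A_i)\le ir\}.
\]
Then $\ell_r(x)\ge i$ if and only if $r\ge\tau_i(x)$, where $\tau_0=0$, $\tau_t=\infty$, and otherwise $\tau_i(x)=\min_{i\le j<t}d(x,A_j)/j$. Put
\[
S_{r,i}(x,y)=\ind{\ell_r(x)=i}\Big(\ind{\ell_r(y)<i}+\tfrac12\ind{\ell_r(y)=i}\Big)\ind{d(\pi_i(x),y)\le(i+1)r},
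\]
and $N_r=\sum_i(S_{r,i}+S_{r,i}^{\top})$.

The products of the first two factors, summed over $i$ and both orders of the pair, total $1$. Suppose $\ell_r(x)=i$, so that $d(x,\pi_i(x))\le ir$. The test in the third factor succeeds if $d(x,y)\le r$, and it fails if $d(x,y)>(2i+1)r$. With $D=2t-1$, we conclude that
\[
\ind{d\le r}\le N_r\le\ind{d\le Dr}.
\]
Define
\[
H(x,y)=\int_0^{nu(x,y)}N_r(x,y)\,\frac{dr}r,\qquad F=\log(Dn)-H,
\]
so that $H$ is zero on the diagonal. Off the diagonal, $\log(nu/d)\le H\le\log(Dnu/d)$, because $d\le nu$. Hence $F$ is a $D$-profile.

\textbf{Changing Variables.} Write $H=\sum_i(H_i+H_i^\top)$, where $H_i$ is the same integral with $S_{r,i}$ in place of $N_r$. Fix $i$, and let
\[
m=m(x,y)=\max\{d(x,\pi_i(x)),\ d(\pi_i(x),y)\}.
\]
If $S_{r,i}(x,y)\ne0$, then $m\le tr$. Also $u(x,y)\le2m$. Substituting $r=\theta m$ in each entry gives
\[
H_i=\int_{1/t}^{2n}T_\theta\,\frac{d\theta}\theta,\qquad T_\theta(x,y)=S_{\theta m,i}(x,y)\,\ind{\theta m<nu(x,y)}.
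\]
Both sides vanish on the diagonal. The range of integration no longer depends on the aspect ratio.

\textbf{Bounding the Norm.} Fix $\theta$, and partition the rows of $T_\theta$ according to $v=\pi_i(x)$. Suppose $T_\theta(x,y)\ne0$ and put $r=\theta m$. Then $\ell_r(y)\le i$, so
\[
d(y,A_{i+1})>(i+1)r\ge d(y,v).
\]
Thus $v\in B_i(y)$, and each column is non-zero in at most $b$ blocks.

Within the block of $v$, we have $r=\max\{\theta d(x,v),\theta d(v,y)\}$. One comparison decides which term is larger. After that, $r$ is a function of $x$ alone or of $y$ alone. Each of the conditions
\[
r\ge\tau_i(x),\quad r\ge\tau_{i+1}(x),\quad r\ge\tau_i(y),\quad r\ge\tau_{i+1}(y),\quad d(v,y)\le(i+1)r
\]
is then decided by one comparison, and $u(x,y)\le r/n$ by two, according to (F5). These outcomes determine $T_\theta(x,y)$. By (F2) and (F3), $\gamma_2(T_\theta)\le\sqrt b\,(\log n)^{O(1)}$. Therefore
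\[
\gamma_2(F)\le\log(Dn)+2t\log(2nt)\sqrt b\,(\log n)^{O(1)}\le n^{1/(2t)}(\log n)^C.\qedhere
\]
\end{proof}

\begin{lemma}[Profiles From Tree Covers]\label{l:trees}
Let $0<\eps<1$. If $\G$ has a $(1+\eps)$-tree cover with $s$ trees, then it has a $(1+5\eps)$-profile $F$ with $\gamma_2(F)\le(\eps^{-1}\log n)^{Cs}$.
\end{lemma}

\begin{proof}
Define the \emph{cost} of a function $\chi$ on $V\times V$ to be $\sum_z\gamma_2(\ind{\chi=z})$, summed over its values. By (F1), the cost of a tuple of functions is at most the product of their costs. A function of $\chi$ costs no more than $\chi$. If it is real and bounded in absolute value by $B$, then its factorization norm is at most $B$ times this cost.

Let $\Theta$ consist of the numbers $\eps(1+\eps)^i$, $i\ge0$, up to and including the first one that is at least $2n$. For $a:V\to[0,\infty)$, let $\hat a(x,y)$ be the least $\theta\in\Theta$ with $a(x)\le\theta u(x,y)$, or $\infty$ if there is none. By (F5) and (F2), the cost of $\hat a$ is at most $(\eps^{-1}\log n)^{O(1)}$.

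Decompose a tree $T$ of the cover recursively. From each piece that meets $V$, remove a vertex so that every remaining component contains at most half of that piece's nodes of $V$. These components are the pieces of the next depth, and there are $O(\log n)$ depths. If $x$ lies in a piece of depth $j$, let $a_j(x)$ be its tree distance to the vertex removed from that piece; otherwise put $a_j(x)=0$.

Let $j(x,y)$ be the last depth at which $x$ and $y$ share a piece. For $j=j(x,y)$ we have $d_T(x,y)=a_j(x)+a_j(y)$. Each matrix $\ind{j(x,y)\ge j}$ has $\gamma_2\le1$. Hence the symmetric function
\[
\chi_T(x,y)=\hat a_{j(x,y)}(x,y)+\hat a_{j(x,y)}(y,x)
\]
has cost at most $(\eps^{-1}\log n)^{O(1)}$.

For a pair $x\ne y$ we always have $u\chi_T\ge d_T\ge d$. Some tree satisfies $d_T\le(1+\eps)d\le2nu$ on this pair, and for that tree
\[
u\chi_T\le2\eps u+(1+\eps)d_T\le(1+5\eps)d.
\]
Let $F=\log\min_T\chi_T$ off the diagonal, and $F=0$ on it. This is a $(1+5\eps)$-profile with entries in $[0,\log6n]$. It is a function of the $s$ functions $\chi_T$ and of $\ind{x=y}$, which gives the stated bound.
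\end{proof}

\subsection{Proofs of the Embedding Guarantees}

\begin{proof}[Proof of Proposition~\ref{p:scores}]
Apply Lemma~\ref{l:gadget} to $R=-\eta L/\gamma$. Use $k$ independent copies of $\psi$ as coordinates, each with weight $\gamma/(\eta k)$. Off the diagonal, $\E\rho_w^2=\gamma/\eta-L$. Hoeffding's inequality and a union bound give the claim with $\kappa=\gamma/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume $t\le\lceil\log_2n\rceil$, since at that value $n^{1/t}\le2$ already. Apply Lemma~\ref{l:assemble}(i) or (ii), with $\eps/(2t)$ in place of $\eps$, to the profile from Lemma~\ref{l:landmark}. Powers of $t$ are absorbed in $\Lambda^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iso}]
The matrix $F=\log(d/u)$, with zero diagonal, is a $1$-profile with entries in $[0,\log n]$. By (F1), $\gamma_2(F)\le\sqrt n\log n$. Apply Lemma~\ref{l:assemble}(iii) with $\eps=1/2$.
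\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
These graphs have $(1+\eps/12)$-tree covers whose size depends only on $\eps$ and $h$. Apply Lemma~\ref{l:trees} and then Lemma~\ref{l:assemble}, both with $\eps/12$ in place of $\eps$.
\end{proof}

\subsection{Proof of Optimality: Theorem~\ref{t:lower}}

A \emph{normalized $m$-point distance matrix} of $M$ is a matrix $(\rho(z_a,z_b)/s)_{a,b\le m}$ with entries at most $1$, where $z_1,\dots,z_m\in M$ and $s>0$.

\begin{lemma}[Counting Configurations in One Factor]\label{l:cells}
Let $M$ be as in Theorem~\ref{t:lower}, let $m\ge2$, and let $0<\zeta\le1/2$. The normalized $m$-point distance matrices of $M$ can be partitioned into at most $(m/\zeta)^{C_Mm}$ cells, such that two matrices in the same cell differ by at most $\zeta$ in every entry.
\end{lemma}

\begin{proof}
In a normed space, round each point $(z_a-z_1)/s$ to a $\zeta/4$-net of the unit ball.

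For a closed manifold, fix a small $c_M>0$. If $s\ge c_M\zeta$, round each point to a $c_M\zeta^2/4$-net of $M$, which has $O_M(\zeta^{-2\dim M})$ points. If $s<c_M\zeta$, normal coordinates at $z_1$ change the distances by a factor $1+O_M(s^2)$. The matrix is then within $\zeta/4$ of a normalized distance matrix of $\R^{\dim M}$, and we use the Euclidean cells of accuracy $\zeta/2$.

In the hyperboloid model of $\HH^h$, we have $\cosh\rho(z_a,z_b)=Q(z_a,z_b)$ for a bilinear form $Q$. Put $v=e^{\zeta s}$. For $0\le i\le\lceil1/\zeta\rceil$, the sign of $\rho(z_a,z_b)/s-i\zeta$ is the sign of
\[
2v^iQ(z_a,z_b)-v^{2i}-1.
\]
These are $O(m^2/\zeta)$ polynomials of degree $O(1/\zeta)$ in $(h+1)m+1$ variables. Their sign patterns give the required cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We may assume that $n$ is large. Write $\delta=\delta_t(n)\ge1$.

\textbf{The Hard Instances.} Take a graph attaining $\delta_t(n)$. Split each node into as few nodes of degree at most $\lceil\delta\rceil$ as possible. This at most doubles the number of nodes and does not decrease the girth. After adding isolated nodes, we have a graph $(V,E)$ with $n$ nodes, $|E|\ge\delta n/6$, maximum degree at most $2\delta$, and girth at least $2t+2$.

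As in \cite{mat96}, for $S\subseteq E$ let $d_S$ be the path metric of $(V,S)$, truncated at $2t+1$. It equals $1$ on $S$ and $2t+1$ on $E\setminus S$. Take a representation of $d_S$, with power $p'$, and put $q=2/p'\in[2/p,2]$. Divide its weights by $(2t(2t+1))^q$, and let $K_S$ be the resulting matrix $\rho_w^2$. Then $K_S\le1$ everywhere, and
\begin{equation}\label{e:gap}
K_S\le(2t+1)^{-q}\ \text{ on }S,\qquad K_S\ge(2t)^{-q}\ \text{ on }E\setminus S.
\end{equation}
These two thresholds differ by at least $g:=2/(p(2t+1)^3)$.

\textbf{The Number of Factors.} We may assume that $k$ is an integer at most $n$. By adding constant coordinates, we may also assume that every representation has exactly $k$ factors. Each $K_S$ is then a sum of $k$ entrywise squares of normalized distance matrices. Record their cells from Lemma~\ref{l:cells}, with $\zeta=g/(5k)$.

If $S$ and $S'$ have the same record, then $|K_S-K_{S'}|<g/2$ everywhere. If $S\ne S'$ have the same size, choose $e\in S\setminus S'$ and $e'\in S'\setminus S$. By \eqref{e:gap},
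\[
K_S(e')-K_S(e)\ge g\qquad\text{and}\qquad K_{S'}(e)-K_{S'}(e')\ge g,
\]
so their records differ. Hence $\binom{|E|}{\lfloor|E|/2\rfloor}\le(5nk/g)^{C_Mnk}$. Taking logarithms gives the bound on $k$.

\textbf{A Signing Which No Factor Correlates With.} Fix $o\in V$. We claim that there are signs $(\sigma_e)_{e\in E}$ such that
\begin{equation}\label{e:rows}
\Big|\sum_{e\ni x}\sigma_e\Big|\le C\sqrt{\delta\log n}\qquad\text{for all }x\in V,
\end{equation}
and such that every map $\psi:V\to M$ satisfies
\begin{equation}\label{e:disc}
\Big|\sum_{xy\in E}\sigma_{xy}\,\rho(\psi(x),\psi(y))^2\Big|\le C_M\sqrt\delta\,(\log n)^{3/2}\sum_x\rho(\psi(x),\psi(o))^2.
\end{equation}
Choose the signs independently and uniformly, and put $\sigma_{xy}=0$ for non-edges. By Hoeffding's inequality, \eqref{e:rows} holds with probability at least $3/4$. For \eqref{e:disc} we use a dyadic decomposition in the style of \cite{bl06}.

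Given a non-constant $\psi$, let $r_{xy}$ be the distances $\rho(\psi(x),\psi(y))$, rescaled so that the numbers $r_x=r_{xo}$ have maximum $1$. Put $\Gamma(x,y)=(r_x^2+r_y^2-r_{xy}^2)/2$. The triangle inequality gives $|\Gamma(x,y)|\le r_xr_y$. Moreover,
\[
\sum_{xy\in E}\sigma_{xy}r_{xy}^2=\sum_xr_x^2\sum_y\sigma_{xy}-\sum_{x,y}\sigma_{xy}\Gamma(x,y).
\]
The first term on the right is controlled by \eqref{e:rows}. For the second, let $J=\lceil2\log_2n\rceil$ and $X_j=\{x:2^{-j-1}<r_x\le2^{-j}\}$ for $0\le j<J$. Nodes outside these sets have $r_x\le n^{-2}$. The pairs involving them contribute at most $1\le\sum_xr_x^2$.

Fix $i,j<J$ and non-empty sets $X,X'\subseteq V$. Consider the family of all matrices $2^{i+j}\Gamma|_{X\times X'}$ arising from maps $\psi$ with $X_i=X$ and $X_j=X'$. Their entries lie in $[-1,1]$, and $2^{i+j}\le n^4$. Apply Lemma~\ref{l:cells} with $\zeta=n^{-8}$ to the matrices $(r_{xy}/2)$ on $X\cup X'\cup\{o\}$. It shows that $n^{C_M(|X|+|X'|)}$ members of the family approximate all the others to within $n^{-2}$ in each entry.

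For a fixed member, the signed sum has at most $2\delta\min\{|X|,|X'|\}$ independent terms, each of absolute value at most $2$. Apply Hoeffding's inequality and take a union bound over $i,j,X,X'$ and the chosen members. With probability at least $3/4$, all $\psi,i,j$ then satisfy
\begin{align*}
2^{i+j}\Big|\sum_{x\in X_i,\,y\in X_j}\sigma_{xy}\Gamma(x,y)\Big|
&\le C_M\sqrt{\delta\min\{|X_i|,|X_j|\}\,(|X_i|+|X_j|)\log n}\\
&\le C_M\sqrt{2\delta\,|X_i||X_j|\log n}.
\end{align*}
Here the approximation error, which is at most $1$, is absorbed in the constant. By Cauchy--Schwarz, $\big(\sum_j2^{-j}|X_j|^{1/2}\big)^2\le4J\sum_xr_x^2$. Summing over $i$ and $j$ proves \eqref{e:disc}, and hence the claim.

\textbf{The Power.} Take $S=\{e:\sigma_e=-1\}$. Summing \eqref{e:disc} over the coordinates of its representation, with their weights, gives
\[
\Big|\sum_e\sigma_eK_S(e)\Big|\le C_Mn\sqrt\delta\,(\log n)^{3/2}.
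\]
Let $\kappa\in[0,1]$ be the midpoint of the two thresholds in \eqref{e:gap}. Then $\sum_e\sigma_e(K_S(e)-\kappa)\ge g|E|/2$, while $|\sum_e\sigma_e|\le Cn\sqrt{\delta\log n}$ by \eqref{e:rows}. It follows that $g\le C_M(\log n)^{3/2}/\sqrt\delta$, which is the bound on $p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:law}]
For the upper bound, apply Theorem~\ref{t:main} with $\eps=1/2$ and $t=\lceil2\log n/\log k\rceil$. Then $n^{1/t}\le\sqrt k$, the remaining factors in the bound on the dimension are at most $\sqrt k$, and the power is at most $n$.

For the lower bound, we may assume that the distortion $D$ is $O(\log n)$. Apply Theorem~\ref{t:lower} with $t=\lceil D/2\rceil\le D$; its hard instances have aspect ratio at most $2t+1\le n$. We get $k\ge c_Mn^{1/(2t)}/\log n$. For large $n$ this implies $k^3\ge n^{1/(2t)}$, so $D\ge\log n/(6\log k)$.
\end{proof}

\subsection{Proof of the Impossibility Results: Proposition~\ref{p:barrier}}

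\begin{proof}
For every large $N$ there is a regular $N$-node graph $H$ of bounded degree whose random walk has second eigenvalue at most $1/2$ \cite{hlw}. At least half of its ordered pairs of nodes are at distance at least $c\log N$. For all Euclidean vectors $(b_x)_{x\in H}$ it satisfies
\begin{equation}\label{e:poincare}
\E_{\mathrm{pairs}}\|b_x-b_y\|^2\le2\,\E_{\mathrm{edges}}\|b_x-b_y\|^2.
\end{equation}

\textbf{Products of Model Spaces.} Take $N=n$. Every map $\psi$ from $H$ into a model space satisfies $\E_{\mathrm{pairs}}\rho^2\le5\,\E_{\mathrm{edges}}\rho^2$. For a sphere, this follows from \eqref{e:poincare} because an arc is at most $\pi/2$ times its chord.

For a Euclidean or hyperbolic space, let $z$ be the barycentre of the points $\psi(x)$, and put $b_x=\exp_z^{-1}\psi(x)$. These vectors have mean zero and lengths $\rho(z,\psi(x))$, and $\exp_z^{-1}$ is $1$-Lipschitz. Hence
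\[
\E_{\mathrm{pairs}}\rho^2\le4\,\E\|b_x\|^2=2\,\E_{\mathrm{pairs}}\|b_x-b_y\|^2\le4\,\E_{\mathrm{edges}}\rho^2.
\]
Summing over the factors gives $\frac12(c\log n)^{2/p}\le5D^{2/p}$, which is (i).

\textbf{Neural Snowflakes.} We may assume $D\ge2$. Choose $N$ with $c\log N\ge D^9$. Replace each node of $H$ by a clique of $m$ nodes, and join two cliques completely if the corresponding nodes are adjacent. Suppose that $\phi$ maps this graph into $\R^k$ with
\[
d(x,y)\le g(\|\phi(x)-\phi(y)\|)^p\le D\,d(x,y).
\]
Write $K$ for the squared Euclidean distance between images. Let $K_0>0$ and $K_1$ be its least and greatest values on edges.

The function $h(s)=p\log g(\sqrt s)$ is concave and non-decreasing on $(0,\infty)$, and $0\le h(K_0)\le h(K_1)\le\log D$. A pair with $d\ge D^9$ has $h(K)\ge9\log D$. By concavity, such a pair satisfies $K-K_1\ge8(K_1-K_0)$.

For $x\in H$, let $b_x$ be the mean of the images of its clique, and let $v_x$ be their mean squared distance to $b_x$. Then $(1-1/m)K_0\le2v_x\le K_1$. For $x\ne y$, the number $\|b_x-b_y\|^2$ is the average of $K$ between the two cliques, minus $v_x+v_y$. It is therefore at most $K_1-K_0+K_0/m$ on the edges of $H$, and at least $8(K_1-K_0)$ on half of all pairs. Now \eqref{e:poincare} gives $K_1-K_0\le K_0/m$.

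Let $z_1,\dots,z_m$ be the images of one clique. For non-zero $\xi\in\R^m$ with zero sum,
\[
2\Big\|\sum_i\xi_iz_i\Big\|^2=K_0\|\xi\|^2-\sum_{i\ne j}\xi_i\xi_j\big(\|z_i-z_j\|^2-K_0\big)\ge\frac{K_0}m\|\xi\|^2>0.
\]
So these points are affinely independent, and $k\ge m-1$.
\end{proof}

\end{document}
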